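# The Prefactor of the Error Probability with Feedback for Positive Discrete Memoryless Channels at Regular Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the polynomial prefactor in the optimal average error probability of fixed-length feedback codes. The result covers discrete memoryless channels with positive transition probabilities, at rates between the critical rate and capacity that satisfy a regularity condition. The error probability is $n^{-a+o(1)}e^{-nE_{\rm sp}(R)}$, with $a$ given in closed form. Without feedback, the corresponding power is $(1+|E_{\rm sp}'(R)|)/2$. Feedback increases it exactly when an explicit asymmetry parameter is nonzero. For binary inputs, regularity excludes only countably many rates.

## I. Introduction

Noiseless feedback does not increase the capacity $C$ of a discrete memoryless channel (DMC) [1]. At high rates it does not improve the error exponent of fixed-length codes either. Let $\varepsilon^*_{\rm fb}(n,M)$ and $\varepsilon^*(n,M)$ be the smallest average error probabilities of codes with length $n$ and $M$ messages, with and without feedback. For $R$ between the critical rate and $C$,

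$$\lim_{n\to\infty}-\frac1n\log\varepsilon^*_{\rm fb}(n,\lceil e^{nR}\rceil)=\lim_{n\to\infty}-\frac1n\log\varepsilon^*(n,\lceil e^{nR}\rceil)=E_{\rm sp}(R),\tag{1}$$

where $E_{\rm sp}$ is the sphere-packing exponent [2]. The feedback converse is due to Dobrushin [3] for symmetric channels. For asymmetric channels, Haroutunian's bound [4] is weaker in general, and the proof sketched by Augustin [5] was completed by Nakiboğlu [6]. That proof locates $\log\varepsilon^*_{\rm fb}$ to within $O(n^{2/3}\log n)$. See [7] for recent work on the feedback exponent itself.

Much more is known without feedback. Put $\rho=|E_{\rm sp}'(R)|$. For nonsingular channels, random coding attains the prefactor $n^{-(1+\rho)/2}$ [8], [9], and constant-composition codes cannot improve this power [10]. For symmetric nonsingular channels the same prefactor is optimal even with feedback [11]. Tan and Tomamichel [12] pointed out that the Gaussian channel has this prefactor too, and that it accompanies the third-order term $\frac12\log n$ in the normal approximation. Symmetric singular channels have the prefactor $n^{-1/2}$ and no logarithmic term. They asked for an explanation of this correspondence.

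These examples suggest that the prefactor depends only on $\rho$ and on singularity, and that feedback leaves it unchanged. Results at fixed error probability point the same way. Feedback improves neither the third-order term of the power-constrained Gaussian channel [13] nor the second-order term of a DMC with a unique capacity-achieving input [14].

In this paper we show that the suggestion is false for asymmetric channels. For positive DMCs at regular rates, we find the power of $n$ with feedback exactly. It depends on two further parameters of the channel, and it exceeds $(1+\rho)/2$ unless one of them vanishes. The converse uses an output distribution that adapts to past outputs. The matching code uses an unstable linear controller to push the information density away from the values at which errors occur.

## II. Problem Setup and Definitions

Let $W$ be a DMC with $W(y|x)>0$ for all $x,y$ and with $C>0$. In a feedback code, the input at time $t$ is a function of the message and of $y^{t-1}$. Logarithms are natural. Define

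$$E_0(t,P')=-\log\sum_y\Big(\sum_xP'(x)W(y|x)^{\frac1{1+t}}\Big)^{1+t},\qquad E_0(t)=\max_{P'}E_0(t,P'),$$

and $E_{\rm sp}(R)=\max_{t\ge0}\{E_0(t)-tR\}$. The critical rate $R_{\rm cr}$ is the infimum of the rates at which some maximizing $t$ is below $1$.

Fix $R\in(0,C)$ and write $E=E_{\rm sp}(R)$. We call $R$ *regular* if conditions (R1)–(R3) below hold.

**(R1)** The function $E_0(t)-tR$ has a unique maximizer $\rho$, and $0<\rho<1$.

Put $\lambda=\rho/(1+\rho)$. Let $P$ maximize $E_0(\rho,\cdot)$, let $\mathcal A$ be its support, and define

$$Q(y)=e^{E_0(\rho)}\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad \iota(x,y)=\frac{\log\frac{W(y|x)}{Q(y)}+E_0(\rho)}{1+\rho},\qquad \tilde W(y|x)=Q(y)e^{\iota(x,y)}.$$

Then $P\tilde W=Q$. By [2, Theorem 5.6.5], $\sum_y\tilde W(y|x)\ge1$, with equality on $\mathcal A$.

**(R2)** The maximizer $P$ is unique, and $\sum_y\tilde W(y|x)>1$ for $x\notin\mathcal A$.

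Under (R1) and (R2), the rows of $\tilde W$ indexed by $\mathcal A$ are linearly independent, and $\iota$ has mean $R$ under $P\times\tilde W$ (Appendix A). For $x\in\mathcal A$, let $\mathbb E_x$ denote expectation under $\tilde W(\cdot|x)$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(P\times\tilde W)$. Let $\mathcal H_Y$ be the subspace of functions of $y$ alone, and let $\Pi$ be the orthogonal projection onto it. The output perturbations that an encoder can produce form the subspace

$$\mathcal F=\Big\{\sum_{x\in\mathcal A}\pi(x)\frac{\tilde W(\cdot|x)}{Q(\cdot)}:\ \sum_x\pi(x)=0\Big\}\subset\mathcal H_Y .$$

By linear independence, every function on $\mathcal A$ with $P$-mean zero equals $x\mapsto\mathbb E_x\varphi$ for exactly one $\varphi\in\mathcal F$. Hence there is a unique decomposition

$$\iota(x,y)-R=f(y)+d(x,y),\qquad f\in\mathcal F,\qquad \mathbb E_xd=0\quad(x\in\mathcal A).\tag{2}$$

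Let $k$ be the projection of $d$ onto $\mathcal H_Y\ominus\mathcal F$, so that $\mathbb E_xk=0$ on $\mathcal A$. Set

$$\sigma=\|d\|,\qquad\beta=\frac{\|f\|}\sigma,\qquad\mu=\frac{\|k\|}\sigma,\qquad\nu=\sqrt{1-\mu^2},\qquad\Delta=1+\rho\mu^2-\frac{\beta^2}\lambda .$$

The set $\mathcal A$ indexes at least two distinct rows, so $d$ is not a function of $y$ alone. In particular, $\sigma,\nu>0$. Note that $\beta=0$ if and only if $D(\tilde W(\cdot|x)\|Q)$ is constant on $\mathcal A$.

**(R3)** $\Delta>0$.

The following lemma, proved in Appendix A, shows that (R3) just asks the maximum in (R1) to be nondegenerate.

**Lemma 1.** *Under (R1) and (R2), $E_0$ and its maximizing input distribution are analytic near $\rho$, with $E_0'(\rho)=R$ and $E_0''(\rho)=-\sigma^2\Delta/(1+\rho)$. If (R3) also holds, then*

$$E_{\rm sp}(R+r)=E-\rho r+\frac{(1+\rho)r^2}{2\sigma^2\Delta}+o(r^2).\tag{3}$$

We write $\hat d,\hat f,\hat k$ for the unit vectors along $d,f,k$. If $\beta=0$, then $\hat f$ is any unit vector of $\mathcal F$. If $\mu=0$, then $\hat k=0$. Finally, let $S_t=\sum_{i\le t}(\iota(x_i,y_i)-R)$. The products over the first $t$ letters satisfy

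$$W^t=\tilde W^te^{\rho S_t-tE},\qquad\tilde W^t=Q^te^{S_t+tR}.\tag{4}$$

## III. Main Result and Remarks

**Theorem 2.** *Let $W$ be a positive DMC, let $R$ be a regular rate, and let $\log M=nR+O(\log n)$. Then*

$$\varepsilon^*_{\rm fb}(n,M)=n^{-a+o(1)}\,e^{-nE_{\rm sp}(R)}\,\big(Me^{-nR}\big)^\rho,$$

*where*

$$a=\frac{1+\rho}2\times\begin{cases}\dfrac{(\beta+\nu)^2+\mu^2}{\Delta},&\beta(\beta+\nu)\ge\rho\mu^2\quad\text{(Case I)},\\[3mm]\dfrac{\rho\mu^2}{\rho\mu^2-\beta^2},&\beta(\beta+\nu)<\rho\mu^2\quad\text{(Case II)}.\end{cases}\tag{5}$$

Several remarks precede the proof.

1. **When feedback helps.** At every regular rate of a positive DMC,
$$\varepsilon^*(n,\lceil e^{nR}\rceil)=n^{-(1+\rho)/2+o(1)}e^{-nE}.\tag{6}$$
The upper bound is the refined random-coding bound [8], [9]. Appendix B proves the lower bound for arbitrary codes. If $\beta=0$, then (5) gives $a=(1+\rho)/2$. If $\beta>0$, then $a>(1+\rho)/2$. This is clear in Case II, and in Case I it follows from $\Delta\le1+\beta\nu$. Thus feedback reduces the error probability by a power of $n$ if and only if $\beta>0$.

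2. **Square channels.** If $|\mathcal A|$ equals the number of outputs, as for every binary asymmetric channel, then $\mu=0$ and
$$a=\frac{1+\rho}2\cdot\frac{(1+\beta)^2}{1-\beta^2/\lambda}.$$

3. **Binary inputs.** For a positive binary-input channel, all but countably many rates in $(R_{\rm cr},C)$ are regular. Suppose also that the two inputs have different conditional information variances with respect to the capacity-achieving output distribution. Then $\beta>0$ at all but countably many of these rates. Both facts are proved in Appendix A.

4. **Prefactors and third-order terms.** Take as target the error probability $n^{-1/2}e^{-nE}$, whose prefactor is that of a symmetric singular channel. By Theorem 2, the largest feedback code meeting this target has
$$\log M=nR+\frac{a-\frac12}\rho\log n+o(\log n).$$
For $a=(1+\rho)/2$ the coefficient is $\frac12$ at every regular rate, which is the value paired with this prefactor in [12]. For $\beta>0$ it is larger and varies with the channel. We prove nothing here at fixed error probability.

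5. **The mechanism and its antecedents.** Under $\tilde W$, errors come from paths on which $S_n$ lands near zero. When $\beta>0$, the input distribution controls the drift of $S_t$, so the encoder can make zero repelling. The price is an output law that departs from $Q^n$, measured by a Rényi divergence of order $1+\rho$. Formula (5) is the optimal balance.

   Adapting the input to the accumulated information density is the idea behind timid/bold coding [14], where the variance is controlled. That control can change local limit exponents is known for martingales [15]. Unstable loops and all-pass filters appear in Gaussian feedback coding [16], [17]. Exponential-quadratic test functions and storage functions come from control theory [18], [19].

6. **Limitations.** The factor $n^{o(1)}$ is not resolved. Channels with zero entries, irregular rates and continuous alphabets are not covered.

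## IV. Proof of Theorem 2: Converse

We use the following consequence of [6, Theorem 1], applied to a positive channel.

**(SP)** *For each $\eta>0$ and each compact interval in $(0,C)$, the following holds for all large $s$ and all $R'$ in the interval. Every feedback code of length $s$ with at least $e^{sR'}$ messages has average error probability at least $e^{-s(E_{\rm sp}(R')+\eta)}$.*

Fix $g>a/(1+\rho)$. We will show that $\varepsilon^*_{\rm fb}(n,M)$ is at least a constant times $n^{-(1+\rho)g}e^{-nE}(Me^{-nR})^\rho$. The argument is a stopped form of the meta-converse [20].

### A. Choice of Constants

**Lemma 3.** *There are $A,H>0$ and real $B,b,K$, with $B=b=0$ if $\mu=0$, that have the following properties. Put $D=B-Ab$ and $v^2=(\mu-\beta b)^2+\nu^2$. Then*

$$2g_0:=\lambda A(1+b^2)+Hv^2<2g,$$

*and both of these quadratic forms in $(\chi,\zeta)$ are positive definite:*

$$\mathcal Q=\lambda\big[(2K-1)A-A^2-B^2+\lambda D^2\big]\zeta^2-2H\big[\beta K+\lambda D(\mu-\beta b)\big]\chi\zeta+(H^2v^2-H)\chi^2,\tag{7}$$

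$$H\chi^2+\lambda A\zeta^2-(\chi+\beta\zeta)^2/\Delta.\tag{8}$$

*Proof.* If $\beta=0$, take $B=b=0$, $K=1$, $A$ small and $H$ slightly above $1$.

Let $\beta>0$. Given $b$ and $T\in(0,\Delta)$ with $T>\Delta-v^2$, put

$$A=\frac{\beta^2}{\lambda T},\qquad B=-\frac{\rho\mu A}\beta,\qquad G=\frac{T+v^2-\Delta}T,\qquad K=G-\frac{\lambda D(\mu-\beta b)}\beta .$$

Expanding, with $\rho(1-\lambda)=\lambda$, gives

$$A^2+B^2-\lambda D^2+\frac{2\lambda AD(\mu-\beta b)}\beta=\frac{\lambda A^2(v^2-\Delta)}{\beta^2}=A(G-1).$$

Hence $\mathcal Q=\lambda AG\zeta^2-2H\beta G\chi\zeta+(H^2v^2-H)\chi^2$. Its determinant is $\lambda AGH^2(\Delta-T-1/H)$, so it is positive definite when $H>1/(\Delta-T)$. For such $H$, (8) is also positive definite, because

$$H\chi^2+\frac{(\beta\zeta)^2}T\ge\frac{(\chi+\beta\zeta)^2}{1/H+T}.$$

By continuity, it suffices to find $b$ and $T\in(0,\Delta)$ with $T\ge\Delta-v^2$ and

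$$\frac{\beta^2(1+b^2)}T+\frac{v^2}{\Delta-T}=\frac{2a}{1+\rho}.$$

In Case I take $b=\mu/(\beta+\nu)$ and $T=\Delta\beta/(\beta+\nu)$, so that $v^2=\nu^2(1+b^2)$. The constraint $T\ge\Delta-v^2$ follows from

$$\nu\big((\beta+\nu)^2+\mu^2\big)-\Delta(\beta+\nu)=(\beta+\nu+\beta/\rho)\big(\beta(\beta+\nu)-\rho\mu^2\big)\ge0.$$

In Case II take $b=\beta/(\rho\mu)$ and $T=\Delta-v^2=(\rho\mu^2-\beta^2)(1+b^2)$. ∎

### B. An Adaptive Output Distribution

Let $F_y\in\mathcal F$ represent evaluation at $y$, so that $\langle F_y,\varphi\rangle=\varphi(y)$ for $\varphi\in\mathcal F$. At time $t$, write $s=n-t$ and $\epsilon=s^{-1/2}$. Primes denote values at time $t+1$.

Two filters $z\in\mathbb R$ and $w\in\mathcal F$ start at zero. On receiving the output $y$ they are updated by

$$z'=z+\hat f(y)+b\hat k(y)-Kz/s,\qquad w'=w+F_y-K_1w/s.$$

Put $\zeta=\epsilon z$, $\omega=\epsilon w$ and $\psi=\zeta(A\hat f+B\hat k)+\theta\omega$. The constants $\theta\in(0,1)$ and $K_1$ are chosen below.

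Let $\bar Q$ be the law on output sequences under which the next output has probability proportional to $Q(y)e^{\epsilon\psi(y)}$. Let $L_t=\log(\bar Q(y^t)/Q^t(y^t))$. Neither $\bar Q$ nor $L_t$ depends on the message.

Fix a code and a number $\tau$ with $\log\tau=O(\log n)$. For each message define

$$U_t=S_t-\frac{L_t+\log\tau}{1+\rho},\qquad\xi=\frac{\epsilon U_t}\sigma,\qquad\chi=\xi-\beta\zeta .$$

Put $\mathcal R_0^2=1+\chi^2+\zeta^2$ and $\mathcal R^2=\mathcal R_0^2+\|\omega\|^2$.

### C. A One-Step Inequality

Suppose that $\epsilon\mathcal R\le\delta$, with $\delta$ small. Taylor expansion gives

$$\begin{aligned}
L'&=L+\epsilon\psi-\tfrac12\epsilon^2\|\psi\|^2+O(\epsilon^3\mathcal R^3),\\
\zeta'&=\zeta+\epsilon(\hat f+b\hat k)+\epsilon^2(\tfrac12-K)\zeta+O(\epsilon^3\mathcal R),\\
\omega'&=\omega+\epsilon F_y+\epsilon^2(\tfrac12-K_1)\omega+O(\epsilon^3\mathcal R),\\
\chi'&=\chi+\epsilon(\hat d-\beta b\hat k)+\epsilon^2\Big(\frac\chi2+\beta K\zeta-\frac{\psi}{\sigma(1+\rho)}\Big)+O(\epsilon^3\mathcal R^2),
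\end{aligned}$$

where the functions are evaluated at the next input and output. Consider

$$\Psi^\circ=\lambda L-g\log s-\tfrac12\big(H\chi^2+\lambda A\zeta^2+\lambda\theta\|\omega\|^2\big).$$

Its increment is

$$\epsilon\Xi_1+\epsilon^2\Big[\Xi_2+\lambda\theta\Big(K_1-\frac{1+\theta}2\Big)\|\omega\|^2+O(\mathcal R_0\|\omega\|)\Big]+O(\epsilon^3\mathcal R^3).\tag{9}$$

The constant in $O(\mathcal R_0\|\omega\|)$ does not depend on $K_1$, and

$$\begin{aligned}
\Xi_1={}&\lambda D\zeta\hat k-H\chi(\hat d-\beta b\hat k),\\
\Xi_2={}&g+\tfrac\lambda2\big[(2K-1)A-A^2-B^2\big]\zeta^2-H\chi\Big(\frac\chi2+\beta K\zeta-\frac{\zeta(A\hat f+B\hat k)}{\sigma(1+\rho)}\Big)\\
&-\tfrac12\big[H(\hat d-\beta b\hat k)^2+\lambda A(\hat f+b\hat k)^2+\lambda\theta\|F_y\|^2\big].
\end{aligned}$$

The functions in $\mathcal F$ have cancelled from $\Xi_1$, so $\mathbb E_x\Xi_1=0$ for every $x\in\mathcal A$.

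Let $\Gamma_x(\chi,\zeta)=\mathbb E_x[\Xi_2+\frac12\Xi_1^2]$, a polynomial of degree at most two. Its average under $P$ is

$$\bar\Gamma=g-g_0-\tfrac12\lambda\theta\dim\mathcal F+\tfrac12\mathcal Q(\chi,\zeta).$$

By Lemma 3, we may fix $\theta$ so that $\bar\Gamma\ge c_1\mathcal R_0^2$ for some $c_1>0$.

The encoder need not use the letters in the proportions $P$, so we add a correction. Let $\varphi(\chi,\zeta)\in\mathcal F$ solve $\mathbb E_x\varphi=\Gamma_x-\bar\Gamma$ on $\mathcal A$, and put

$$\Psi=\Psi^\circ-\epsilon\langle\varphi(\chi,\zeta),\omega\rangle .$$

This adds $-\epsilon^2\varphi(y)+O(\epsilon^2\mathcal R_0\|\omega\|)+O(\epsilon^3\mathcal R^3)$ to (9). The constant in the middle term is again independent of $K_1$.

Choose $K_1$ so large that $\frac12c_1\mathcal R_0^2$ and half of the $\|\omega\|^2$ term absorb the terms $O(\mathcal R_0\|\omega\|)$. Then, for $x\in\mathcal A$,

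$$\mathbb E_xe^{\Psi'-\Psi}\ge1+c_2\epsilon^2\mathcal R^2-O(\epsilon^3\mathcal R^3),\qquad c_2>0 .$$

For $x\notin\mathcal A$ we have $\Psi'-\Psi=O(\delta)$, while $\tilde W(\cdot|x)$ has mass greater than $1$. Thus, for small $\delta$,

$$\sum_y\tilde W(y|x)e^{\Psi'}\ge e^{\Psi}\quad\text{for every input }x,\text{ whenever }\mathcal R^2\le\delta^2s.\tag{10}$$

### D. Stopping and Applying the Sphere-Packing Bound

For each message, stop at the first time at which $\mathcal R^2>\delta^2s$ or $s=s_0$. Here $s_0$ is a large constant, so that $\mathcal R^2\le4\delta^2s$ at the stopping time. Iterating (10) gives, for large $n$,

$$\sum_{\text{stopped }y^t}\tilde W^te^{\Psi_t}\ge e^{\Psi_0}\ge\tfrac12n^{-g}.\tag{11}$$

For each $t$, $y^t$ and integer $\ell$, let $\mathcal G$ be the set of messages that stop at $y^t$ with $\lfloor U_t\rfloor=\ell$. Only values $|\ell|=O(\delta s)$ occur. Define $R'$ by

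$$R'-E_{\rm sp}(R')=R-E-(1+\rho)\ell/s.$$

By (3),

$$sE_{\rm sp}(R')=sE+\rho\ell+\frac{(1+o_\delta(1))\ell^2}{2\sigma^2\Delta s},\tag{12}$$

where $o_\delta(1)\to0$ as $\delta\to0$. Put $\varepsilon_{\mathcal G}=e^{-s(E_{\rm sp}(R')+\eta)}$.

The messages of $\mathcal G$, continued from $y^t$, form a feedback code of length $s$. By (SP), their conditional error probabilities sum to at least $(|\mathcal G|-e^{sR'})\varepsilon_{\mathcal G}$. By (4), each of their likelihoods $W^t$ lies in $[W_{\mathcal G},e^{1+\rho}W_{\mathcal G})$, where

$$W_{\mathcal G}=\tau\bar Q(y^t)e^{(1+\rho)\ell+t(R-E)}.$$

The average error probability $\varepsilon$ of the code therefore satisfies

$$M\varepsilon\ge\sum_{\mathcal G}|\mathcal G|W_{\mathcal G}\varepsilon_{\mathcal G}-\sum_{\mathcal G}e^{sR'}W_{\mathcal G}\varepsilon_{\mathcal G}.\tag{13}$$

Each term of the second sum equals $\tau\bar Q(y^t)e^{n(R-E)-\eta s}$. Summing over $\ell$, $y^t$ and $s$ gives $O(\tau e^{n(R-E)})$.

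For the first sum, (4) gives $W^t=\tilde W^t(\tau e^{L_t})^\lambda e^{\rho U_t-tE}$. With (12), each member of $\mathcal G$ satisfies

$$W_{\mathcal G}\varepsilon_{\mathcal G}\ge\tilde W^t\tau^\lambda e^{-nE}\exp\Big(\lambda L_t-\frac{(1+o_\delta(1))\xi^2}{2\Delta}-\eta s-O(1)\Big).$$

Since (8) is positive definite,

$$\Psi_t\le\lambda L_t-\frac{\xi^2}{2\Delta}-(c_3-O(\delta))\mathcal R^2+O(1),$$

with $c_3>0$ independent of $\delta$.

Choose $\delta$ small, then $\eta<c_3\delta^2/2$, and then $s_0$. At the stopping time, either $\mathcal R^2>\delta^2s$ or $s$ is a constant. In both cases $W_{\mathcal G}\varepsilon_{\mathcal G}$ is at least a constant times $\tau^\lambda e^{-nE}\tilde W^te^{\Psi_t}$. By (11) and (13),

$$\varepsilon\,e^{nE}\ge c_4\tau^\lambda n^{-g}-c_5\tau e^{nR}/M.$$

Take $\tau$ to be a small constant times $(Me^{-nR}n^{-g})^{1+\rho}$. This gives the claimed lower bound, and letting $g\downarrow a/(1+\rho)$ completes the converse. ∎

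## V. Proof of Theorem 2: Achievability

Define a control gain $c$ and a correlation $m$ by

$$c=\frac{(1+\rho)\beta+\rho\nu}{\rho\Delta},\quad m=1\quad\text{(Case I)},\qquad\qquad c=\frac\beta{\rho\mu^2-\beta^2},\quad m=c\nu\quad\text{(Case II)}.$$

Substitution shows that in both cases

$$m=\min\{1,c\nu\},\qquad\rho\Delta c=(1+\rho)\beta+\rho\nu m,\qquad2a=1+(1+\rho)\beta c+\rho\max\{1,c\nu\}.\tag{14}$$

Put $p=\frac12+\beta c$ and $\kappa_*=(1+\rho)/\Delta$.

Fix small $\eta,\delta>0$, unrelated to those of Section IV, and put $q=1-\eta$ and $h=\eta^{-1/4}$. Let $s_i=\lfloor nq^i\rfloor$, and let $J=O(\log n)$ be the least index with $nq^J\le n^\delta$. Block $i<J$ has length $n_i=s_i-s_{i+1}$ and begins when $s_i$ channel uses remain. We let $n\to\infty$ first, and then $\eta,\delta\to0$.

### A. A Linear Controller

Adjoin to $\mathcal H$ an orthogonal unit vector $\hat g$, which will carry the encoder's private randomness. The unit vectors

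$$(\hat d-\mu\hat k)/\nu\qquad\text{and}\qquad m\hat f+\sqrt{1-m^2}\,\hat g$$

are distinct, and both are orthogonal to $\mathcal H_Y\ominus\mathcal F$. Let $r$ be the unit vector along their difference. Then $\Pi r\in\mathcal F$, and reflection in $r^\perp$ exchanges the two vectors and fixes $\hat k$. Consequently

$$\gamma:=\hat d-2\langle r,\hat d\rangle r+\beta\hat f=\mu\hat k+\gamma_1\hat f+\gamma_2\hat g,\qquad\gamma_1=\beta+\nu m,\quad\gamma_2=\nu\sqrt{1-m^2}.$$

The controller takes noise vectors $Z_0,Z_1,\ldots\in\mathcal H\oplus\mathbb R\hat g$. It produces controls $\varphi_i\in\mathcal F$ and outputs $o_i\in\mathcal H_Y$. Start with $\xi_0=0$ and $\varphi_0=0$. For $i\ge0$ put

$$o_i=\Pi Z_i+\varphi_i,\qquad\sqrt q\,\xi_{i+1}=\xi_i+\sqrt\eta\big(\langle Z_i,\hat d\rangle+\beta\langle o_i,\hat f\rangle\big).\tag{15}$$

For $i\ge1$ put

$$\sqrt q\,e_{i+1}=(1-h\eta)e_i+\sqrt\eta\langle Z_i,r\rangle,\qquad u_i=\xi_i-2\langle r,\hat d\rangle e_i,\qquad\varphi_i=\sqrt\eta\big(cu_i\hat f-2he_i\Pi r\big).$$

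Initialize $e_1=\varsigma\langle Z_0,\hat g\rangle$, where $\varsigma^2=O(1/h)$ is the stationary variance of $e_i$ under independent standard Gaussian noise.

In terms of $Z_i'=Z_i-2h\sqrt\eta\,e_ir$, substitution gives, for $i\ge1$,

$$o_i=\Pi Z_i'+c\sqrt\eta\,u_i\hat f,\qquad u_{i+1}=\Theta u_i+\sqrt{\eta/q}\,\langle Z_i',\gamma\rangle,\qquad\Theta=\frac{1+\beta c\eta}{\sqrt q}=e^{p\eta+O(\eta^2)}.\tag{16}$$

The map $Z\mapsto Z'$ changes only the component along $r$, where its transfer function is

$$\frac{z-(1+h\eta)/\sqrt q}{z-(1-h\eta)/\sqrt q}.$$

Under standard Gaussian noise, $Z'$ is therefore stationary. Its spectral density at frequency $\eta\omega$ is $I+\psi_\eta(\omega)rr^{\mathsf T}$, where

$$|\psi_\eta(\omega)|=O\Big(\frac h{h^2+\omega^2}+h\eta\Big),\qquad|\omega|\le\pi/\eta .$$

Thus the filter is nearly all-pass: as $\eta\to0$,

$$\sup|\psi_\eta|\to0,\qquad\int_{-\pi/\eta}^{\pi/\eta}\psi_\eta^2\,d\omega\to0.\tag{17}$$

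Write $\mathbf Z=(Z_0,\ldots,Z_{j-1})$ and $\mathbf o=(o_0,\ldots,o_{j-1})$.

**Lemma 4.** *There is $\kappa\in(0,\kappa_*)$ such that, for small $\eta$, all $j\ge1$ and all $\mathbf Z$,*

$$\mathcal E:=(1+\rho)\|\mathbf Z\|^2-\rho\|\mathbf o\|^2+\kappa\xi_j^2\ \ge\ c_6\big(\|\mathbf Z\|^2+\|\mathbf o\|^2+u_j^2+e_j^2\big),$$

*where $c_6>0$ does not depend on $j$.*

*Proof.* Consider the quadratic form in $(z,X)$ given by

$$2\kappa_0pX^2+2\kappa_0X\langle z,\gamma\rangle+(1+\rho)\|z\|^2-\rho\|\Pi z+cX\hat f\|^2.\tag{18}$$

Its minimum over $z$ is $X^2$ times

$$-\Big(\mu^2+\gamma_1^2+\frac{\gamma_2^2}{1+\rho}\Big)\kappa_0^2+2(p+\rho c\gamma_1)\kappa_0-\rho(1+\rho)c^2 .$$

Put $Y=\rho\Delta c^2$. By (14), $p+\rho c\gamma_1=\frac12+Y$, and the first bracket equals $(1+Y)/\kappa_*$. At

$$\kappa_0=\kappa_*\frac{\frac12+Y}{1+Y}<\kappa_*,$$

the expression equals $\kappa_*/(4(1+Y))>0$. So (18) is positive definite for this $\kappa_0$.

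By (16), the quantity

$$\kappa_0(u_{i+1}^2-u_i^2)+(1+\rho)\|Z_i'\|^2-\rho\|o_i\|^2$$

equals (18) at $(Z_i',\sqrt\eta\,u_i)$, up to $O(\eta)(\|Z_i'\|^2+\eta u_i^2)$. Summing over $1\le i<j$ gives

$$\rho\sum\|o_i\|^2\le\kappa_0u_j^2+(1+\rho-c_7)\sum\|Z_i'\|^2-c_7\eta\sum u_i^2,$$

with $c_7\in(0,1)$ independent of small $\eta$.

Let $\mathcal N^2=\langle Z_0,\hat g\rangle^2+\sum_{1\le i<j}\|Z_i\|^2$. The covariance bounds above are operator-norm bounds on the corresponding linear maps. Hence

$$\sum\|Z_i'\|^2\le(1+\sup|\psi_\eta|)\mathcal N^2,\qquad e_j^2\le\varsigma^2\mathcal N^2 .$$

Also $\|o_0\|^2\le\|\mathbf Z\|^2-\mathcal N^2$. Finally, for fixed $\kappa\in(\kappa_0,\kappa_*)$ we have $\kappa\xi_j^2\ge\frac12(\kappa+\kappa_0)u_j^2-O(e_j^2)$.

Together these show that, for small $\eta$, $\mathcal E$ dominates a constant times $\|\mathbf Z\|^2+u_j^2+\eta\sum u_i^2$. The lemma follows from (16). ∎

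### B. Random Encoders

Each message receives an independent copy of the following random encoder.

In block $i$, draw the inputs independently from the distribution $P_i$ on $\mathcal A$ defined by

$$P_i\tilde W=Q\,(1+\varphi_i/\sqrt{n_i}).$$

The stopping rule below keeps $\|\varphi_i\|=O(\log n)$, so $P_i$ is a probability distribution for large $n$. At the end of the block, form $Z_i^\circ\in\mathcal H$ from the joint counts:

$$\langle Z_i^\circ,\phi\rangle=n_i^{-1/2}\sum_{t\in\text{block }i}\big(\phi(x_t,y_t)-\mathbb E_{P_i\times\tilde W}\phi\big),\qquad\phi\in\mathcal H .$$

Then $o_i^\circ=\Pi Z_i^\circ+\varphi_i$ is the normalized deviation of the output type from $Q$.

Next, dither the counts. Fix $x_0\in\mathcal A$ and an output $y_0$. The joint counts with $x\ne x_0$, together with the output counts with $y\ne y_0$, are integer coordinates for the joint type. Add an independent uniform variable on $[-\frac12,\frac12)$ to each coordinate. Let $Z_i$ be the resulting perturbation of $Z_i^\circ$, plus an independent standard Gaussian multiple of $\hat g$. Feed $Z_i$ to the controller. Note that $o_i$ determines the output type by rounding.

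Stop adapting at the first $j\ge1$ with

$$\max\{\|Z_{j-1}\|,|u_j|,|e_j|\}>\log n\qquad\text{or}\qquad j=J.$$

Assign a *class* and a parameter $t$ as follows.

- If $\|Z_{j-1}\|>\log^2n$, the class is $(j,\infty)$ and $t=\rho$.
- Otherwise the class is $(j,\ell)$, where $\ell=\lfloor\xi_j\rfloor=O(\log^2n)$, and $t=\rho+\kappa_*\ell/(\sigma\sqrt{s_j})$.

Draw the last $s_j$ inputs independently from a maximizer of $E_0(t,\cdot)$.

There are $N=O(\log^3n)$ classes. On a class with finite $\ell$, (2) and (15) give

$$S_{n-s_j}=\sigma\sqrt{s_j}\,\xi_j+O(\log n).\tag{19}$$

### C. Splitting the Random-Coding Union Bound

For a fixed $\mathbf y$, let $\mathbf X$ be the input produced by a random encoder that is fed $\mathbf y$.

**Lemma 5.** *Some code has error probability at most $6eN^2\sum_{\mathcal C}B_{\mathcal C}$, where, for a class $\mathcal C$ with parameter $t\in[0,1]$,*

$$B_{\mathcal C}=M^t\sum_{\mathbf y}\Big(\mathbb E\big[W^n(\mathbf y|\mathbf X)^{\frac1{1+t}}\mathbf 1_{\mathcal C}\big]\Big)^{1+t}.$$

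*Proof.* The encoders of the wrong messages are independent of the output. The random-coding union bound [20, Theorem 16] therefore applies. With $\pi_l=\Pr(\lfloor\log W^n(\mathbf y|\mathbf X)\rfloor=l)$, it is at most

$$e\sum_{\mathbf y}\sum_le^l\pi_l\min\Big\{1,M\sum_{l'\ge l}\pi_{l'}\Big\}.$$

Put $\Phi(z)=z\min\{1,Mz\}$. The indices $l'$ with $\pi_{l'}\le\pi_le^{-(l'-l)/2}$ contribute at most $3e^l\Phi(\pi_l)$ in total. Each other index contributes at most $e^{-(l'-l)/2}e^{l'}\Phi(\pi_{l'})$. So the sum over $l$ is at most $6\sum_le^l\Phi(\pi_l)$.

Split $\pi_l=\sum_{\mathcal C}\pi_{l,\mathcal C}$ by class. Then $\Phi(\pi_l)\le N^2\sum_{\mathcal C}\Phi(\pi_{l,\mathcal C})$, and

$$\sum_le^l\Phi(\pi_{l,\mathcal C})\le M^t\sum_le^l\pi_{l,\mathcal C}^{1+t}\le M^t\Big(\sum_le^{l/(1+t)}\pi_{l,\mathcal C}\Big)^{1+t}.\qquad∎$$

### D. Reduction to a Gaussian Integral

Consider a class that stops at index $j$, and put $T=n-s_j$. Let $\Lambda(y^T)$ be the probability of $\{Y^T=y^T\}\cap\mathcal C$ when the encoder is run over $\tilde W$, divided by $Q^T(y^T)$.

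Given the past, the outputs of block $i$ have likelihood ratio

$$\prod_t\big(1+\varphi_i(y_t)/\sqrt{n_i}\big)\le e^{\langle\varphi_i,o_i^\circ\rangle}$$

with respect to $Q^{n_i}$. Removing the blocks one at a time, starting from the last, gives

$$\Lambda\le\exp\Big(O(\log n)\sum_{i<j}\|o_i^\circ\|\Big).\tag{20}$$

Write $\mathcal B=e^{-nE}(Me^{-nR})^\rho$.

*Classes with $\ell=\infty$.* By (4), $B_{\mathcal C}=\mathcal B\,\mathbb E_Q\Lambda^{1+\rho}$. By (20), $\mathbb E_Q\Lambda^{1+\rho}$ is at most the expectation under $\tilde W$ of

$$\mathbf 1_{\mathcal C}\exp\big(O(\log^3n)+O(\log n)\|Z_{j-1}\|\big).$$

By Hoeffding's inequality, $Z_{j-1}$ is conditionally sub-Gaussian. Its norm exceeds $\log^2n$ on $\mathcal C$. Hence $B_{\mathcal C}\le\mathcal Be^{-\Omega(\log^4n)}$.

*Classes with finite $\ell$.* The last $s_j$ letters contribute $e^{-s_jE_0(t)}$. By (4),

$$B_{\mathcal C}\le(Me^{-nR})^te^{-nE}\,\sup_{\mathcal C}e^{-(t-\rho)S_T+s_j[E-E_0(t)+tR]}\ \mathbb E_Q\Lambda^{1+t}.$$

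By Lemma 1 and (19), the exponent inside the supremum is $-\frac12\kappa_*\ell^2(1+o(1))+O(1+|\ell|)$.

Moreover, $|t-\rho|\le n^{-\delta/3}$, and $\log\Lambda\le O(\log^3n)$ by (20). Treating the cases $\Lambda\ge n^{-a}$ and $\Lambda<n^{-a}$ separately gives $\Lambda^{1+t}\le2\Lambda^{1+\rho}+n^{-a}$. Since $\kappa<\kappa_*$, we obtain

$$B_{\mathcal C}\le O(\mathcal B)\Big(\inf_{\mathcal C}e^{-\kappa\xi_j^2/2}\,\mathbb E_Q\Lambda^{1+\rho}+n^{-a}\Big).\tag{21}$$

By exchangeability within blocks, $\Lambda$ depends only on the sequence of output types. It equals the corresponding ratio of type probabilities.

Let $\phi$ now denote the standard Gaussian density in the relevant dimension. All blocks have length $\Omega(n^\delta)$, and all normalized deviations on $\mathcal C$ are $O(\log^2n)$. Stirling's formula therefore gives two estimates, each with relative error $o(1)$ after multiplying over the $O(\log n)$ blocks.

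- Under $\tilde W$, the density of $\mathbf Z$ on $\mathcal C$ is $\phi(\mathbf Z)$.
- The $Q^T$-probability of each relevant sequence of output types is the integral of $\phi(\mathbf o)$ over its rounding cell.

Apply Hölder's inequality on each rounding cell. Then (21) becomes

$$B_{\mathcal C}\le O(\mathcal B)(I_{\mathcal C}+n^{-a}),\qquad I_{\mathcal C}=\int\mathsf p_{\mathcal C}(\mathbf o)^{1+\rho}\phi(\mathbf o)^{-\rho}\,d\mathbf o .\tag{22}$$

Here $\mathsf p_{\mathcal C}$ is the density of $\mathbf o$ under the measure

$$\mathbf 1_{\mathcal C}\,e^{-\kappa\xi_j^2/(2(1+\rho))}\phi(\mathbf Z)\,d\mathbf Z.\tag{23}$$

Suppose that $j<J$. The stopping rule and Lemma 4 give $\mathcal E\ge c_6\log^2n$ on $\mathcal C$. So the density (23), multiplied by $\phi(\mathbf o)^{-\lambda}$, is at most

$$e^{O(J)-\mathcal E/(2(1+\rho))}\le e^{-\Omega(\log^2n)}e^{-c_8\|\mathbf Z\|^2},\qquad c_8>0 .$$

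Under $e^{-c_8\|\mathbf Z\|^2}d\mathbf Z$, the density of $\mathbf o$ has integral $e^{O(J)}$. Its supremum is also at most $e^{O(J)}$, because $o_i$ equals $\Pi Z_i$ plus a function of the past. Hence $I_{\mathcal C}\le e^{-\Omega(\log^2n)}$.

### E. Evaluating the Gaussian Integral

It remains to treat $j=J$. Drop the indicator from (23). The resulting measure is a multiple of a centered Gaussian law, with total mass

$$\Big(1+\frac{\kappa\operatorname{Var}\xi_J}{1+\rho}\Big)^{-1/2}=O(\Theta^{-J}).$$

Indeed, the component of $Z_0$ along $\hat d-\Pi\hat d\ne0$ affects no $e_i$ or $Z_i'$, and by (16) it enters $\xi_J$ with a coefficient of order $\Theta^J$.

Let $\Sigma$ be the covariance of $\mathbf o$ under the normalized law. Gaussian integration gives

$$I_{\mathcal C}\le O\big(\Theta^{-(1+\rho)J}\big)e^{\operatorname{tr}\vartheta(\Sigma)},\qquad\vartheta(x)=-\frac\rho2\log x-\frac12\log(1+\rho-\rho x),\tag{24}$$

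provided that the spectrum of $\Sigma$ lies in $(0,1/\lambda)$. We verify this and evaluate the trace by comparison with a stationary process.

*The stationary process.* Drive (16) by two-sided standard Gaussian noise, and take its stationary solution, in which $u_i$ is a function of $Z_i',Z_{i+1}',\ldots$. At frequency $\eta\omega$, the output has spectral density

$$\mathsf F_\eta=\mathsf G_\eta(I+\psi_\eta rr^{\mathsf T})\mathsf G_\eta^*,\qquad\mathsf G_\eta=\Pi+\frac{c\eta q^{-1/2}}{e^{\mathrm i\eta\omega}-\Theta}\,\hat f\gamma^{\mathsf T}.$$

As $\eta\to0$, this converges uniformly on $|\omega|\le\pi/\eta$ to $\mathsf F=\mathsf G\mathsf G^*$, where $\mathsf G=\Pi+c(\mathrm i\omega-p)^{-1}\hat f\gamma^{\mathsf T}$. The matrix $\mathsf F$ differs from $I$ only on the span of $\hat f$ and $\hat k$. A two-by-two computation gives

$$\det\mathsf F=\frac{\omega^2+b_1^2}{\omega^2+p^2},\qquad\det\big((1+\rho)I-\rho\mathsf F\big)=\frac{\omega^2+b_2^2}{\omega^2+p^2},$$

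where

$$b_1^2=\tfrac14-c\nu m+c^2\nu^2,\qquad b_2^2=\tfrac14+c\big((1+\rho)\beta+\rho\nu m\big)-\rho\Delta c^2 .$$

By (14), $b_1=\max\{1,c\nu\}-\frac12$ and $b_2=\frac12$.

Both determinants are positive, and $\mathsf F\to I$ as $|\omega|\to\infty$. By continuity, the eigenvalues of $\mathsf F$ stay in a compact subinterval of $(0,1/\lambda)$. The same is true of $\mathsf F_\eta$ for small $\eta$.

Since $\vartheta(1)=\vartheta'(1)=0$, we have $|\operatorname{tr}\vartheta(\mathsf F_\eta)|=O(\psi_\eta^2+(1+\omega^2)^{-1})$. Use (17), dominated convergence, and the identity

$$\frac1{2\pi}\int_{\mathbb R}\log\frac{\omega^2+b^2}{\omega^2+p^2}\,d\omega=b-p .$$

As $\eta\to0$, they give

$$\mathcal D_\eta:=\frac1{2\pi}\int_{-\pi/\eta}^{\pi/\eta}\operatorname{tr}\vartheta(\mathsf F_\eta)\,d\omega\ \longrightarrow\ \frac{(1+\rho)p-\rho b_1-b_2}2=(1+\rho)p-a.\tag{25}$$

The last equality is (14).

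*The spectrum of $\Sigma$.* For each $\mathbf o$,

$$\mathbf o^{\mathsf T}\Sigma^{-1}\mathbf o=\min\Big\{\|\mathbf Z\|^2+\frac{\kappa\xi_J^2}{1+\rho}:\ \mathbf Z\text{ produces }\mathbf o\Big\}.$$

By Lemma 4, this is at least $\frac{\rho+c_6}{1+\rho}\|\mathbf o\|^2$.

For an upper bound, extend $o_1,\ldots,o_{J-1}$ by zeros. Since $\mathsf F_\eta$ is bounded below, this sequence is the output of the two-sided system for some square-summable noise of norm $O(\|\mathbf o\|)$. The associated $e_i$ and $u_i$ are also $O(\|\mathbf o\|)$. Keep $Z_1,\ldots,Z_{J-1}$. Choose the components of $Z_0$ in $\mathcal H_Y$, along $\hat g$ and along $\hat d-\Pi\hat d$ to reproduce $o_0$, $e_1$ and $u_1$, respectively. This shows that the minimum is $O(\|\mathbf o\|^2)$.

Thus the spectrum of $\Sigma$ lies in a compact subinterval of $(0,1/\lambda)$ that does not depend on $n$.

*Comparison.* Solve (16) backwards from time $J$. This expresses $o_1,\ldots,o_{J-1}$ as a linear function of $Z_1',\ldots,Z_{J-1}'$ plus a fixed vector times $u_J$. The same expression holds for the stationary process. The weight in (23) changes the covariance of $\mathbf Z$ by rank one, and block $0$ has bounded dimension. Therefore $\Sigma$ differs by a matrix of bounded rank from the block Toeplitz matrix $\Sigma_J$ with symbol $\mathsf F_\eta$.

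Eigenvalue interlacing gives $\operatorname{tr}\vartheta(\Sigma)=\operatorname{tr}\vartheta(\Sigma_J)+O(1)$. Szegő's limit theorem for continuous Hermitian matrix symbols [21] states that $J^{-1}\operatorname{tr}\vartheta(\Sigma_J)$ converges to the average of $\operatorname{tr}\vartheta$ of the symbol, which is $\eta\mathcal D_\eta$.

Since $\eta J=(1-\delta+O(\eta))\log n$, equations (24) and (25) yield

$$I_{\mathcal C}\le n^{-(1-\delta)a+o_\eta(1)+o(1)},$$

where $o_\eta(1)\to0$ as $\eta\to0$. Insert this into (22) and Lemma 5, and let $\eta,\delta\to0$. This proves Theorem 2. ∎

## Appendix A: Proofs of Lemma 1 and Remark 3

Suppose that $\sum_{x\in\mathcal A}\pi(x)\tilde W(\cdot|x)=0$. Summing over $y$ gives $\sum_x\pi(x)=0$. Small perturbations of $P$ along $\pi$ then leave $E_0(\rho,\cdot)$ unchanged, so $\pi=0$ by (R2). This proves linear independence.

For $t$ near $\rho$, the maximizers of $E_0(t,\cdot)$ are near $P$. The strict inequalities in (R2) persist, so these maximizers are supported on $\mathcal A$. Linear independence makes the Hessian of $e^{-E_0(\rho,\cdot)}$ positive definite on that face. The implicit function theorem gives analyticity.

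Let $t=\rho+\delta$, and let $P'$ be supported on $\mathcal A$ with $P'\tilde W=Q(1+\varphi)$. Then

$$e^{E_0(\rho)+\delta R-E_0(t,P')}=\sum_yQ(y)\Big(\sum_xP'(x)\frac{\tilde W(y|x)}{Q(y)}e^{-\delta(\iota(x,y)-R)/(1+t)}\Big)^{1+t}.$$

At $P'=P$, the derivative in $\delta$ vanishes at zero by (R1). Hence $\iota$ has mean $R$.

Let $d_{\mathcal F}$ be the projection of $d$ onto $\mathcal F$. To second order, the right side is

$$1+\frac{\delta^2\|f+d\|^2}{2(1+\rho)}-\delta\langle\varphi,f\rangle+\frac{\rho(1+\rho)}2\Big\|\varphi-\frac{\delta(f+d_{\mathcal F}+k)}{1+\rho}\Big\|^2 .$$

Substituting $\varphi=\varphi'+\delta(f+d_{\mathcal F})/(1+\rho)$ turns this into

$$1+\frac{\delta^2(\sigma^2+\rho\|k\|^2-\|f\|^2)}{2(1+\rho)}-\delta\langle\varphi',f\rangle+\frac{\rho(1+\rho)}2\|\varphi'\|^2 .$$

Its minimum over $\varphi'\in\mathcal F$ is $1+\delta^2\sigma^2\Delta/(2(1+\rho))$. This gives the two derivatives of $E_0$.

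Since $W$ is positive, $E_0$ is bounded. By (R1), the maximizers of $E_0(t)-t(R+r)$ therefore tend to $\rho$ as $r\to0$. Maximizing the quadratic expansion gives (3). ∎

We turn to Remark 3. With two inputs, $e^{-E_0(t,\cdot)}$ is strictly convex and equals $1$ at both endpoints. So (R2) holds for every $t>0$, and $E_0$ is analytic on $(0,\infty)$. It is not affine, because it is positive, bounded, and tends to zero at $0$. Thus $E_0''$ has isolated zeros.

On $(R_{\rm cr},C)$, condition (R1) fails only at the countably many corners of the convex function $E_{\rm sp}$. At every other rate, $R=E_0'(\rho)$. Hence only countably many rates are irregular.

For the second claim, hold $Q$ fixed and let

$$K_x(u)=\log\sum_yW(y|x)^{1-u}Q(y)^u,\qquad V_x=K_x''(0).$$

The value $K_x(\lambda)$ is the same for both inputs, and

$$\mathbb E_x\log\frac WQ=-K_x'(\lambda)=-\frac{K_x(\lambda)}\lambda-\frac{\lambda V_x}2+O(\lambda^2).$$

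As $\rho\to0$, $Q$ tends to the capacity-achieving output distribution, so the $V_x$ tend to the conditional information variances. If these differ, the difference between the two values of $\mathbb E_x\iota$ is an analytic function of $\rho$ that is not identically zero. Its zeros, which are those of $\beta$, are isolated. ∎

## Appendix B: The Converse Without Feedback

We prove the lower bound in (6). Following Augustin [5], [6], we choose the tilting parameter according to the codeword.

Define $Q_t$ as $Q$ was defined, with $t$ in place of $\rho$. By strict convexity, $Q_t$ is unique and continuous in $t$. By Lemma 1, it is Lipschitz near $\rho$.

Let $W_t(\cdot|x)$ be the distribution proportional to $W(\cdot|x)^{1/(1+t)}Q_t^{t/(1+t)}$, and let $\iota_t=\log(W_t/Q_t)$. These functions are uniformly bounded. The optimality conditions give

$$W\ge W_te^{t\iota_t-E_0(t)}.\tag{26}$$

For a codeword, put $I_t=\frac1n\sum_iD(W_t(\cdot|x_i)\|Q_t)$. Because $\iota_t$ is bounded, the variance of $\sum_i\iota_t$ under $W_t^n$ is comparable to $nI_t$.

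Choose $t_0>0$ with $E_0(t_0)+t_0\max|\iota_{t_0}|<E/2$. Since $I_t\to0$ uniformly as $t\to\infty$, there is a fixed $t_1$ with the following property. Every codeword either has $I_{t_0}<R$, or has a root $t\in[t_0,t_1]$ of $I_t=R$.

For a common $t$ and any $A$, disjointness of the decoding regions $\mathcal D_m$ gives

$$\sum_mW_t^n\Big(\mathcal D_m\cap\Big\{\sum_i\iota_t\le nR-A\Big\}\ \Big|\ \mathbf x(m)\Big)\le e^{nR-A}.\tag{27}$$

Suppose that at least $M/N$ codewords satisfy $|I_t-R|=O(n^{-1/2})$ for the same $t\in[t_0,t_1]$, with $N$ at most polynomial in $n$. Let $A=O(\log n)$, and let $B$ be a large constant. By the Berry–Esseen theorem, each such codeword gives probability at least $c_9/\sqrt n$ to the event

$$nR-A-B\le\sum_i\iota_t\le nR-A .$$

Taking $A=\log(2N\sqrt n/c_9)$ and applying (26) and (27) yields

$$\varepsilon\ge c_{10}(N\sqrt n)^{-1-t}e^{-n(E_0(t)-tR)}.\tag{28}$$

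At least a third of the codewords fall into one of the following cases.

1. *There is a root within $n^{-1/2}\log n$ of $\rho$.* Round it to a grid of spacing $n^{-1/2}$. Then (28) holds with $N=O(\log n)$, which gives the lower bound in (6).

2. *There is a root farther from $\rho$.* Group the codewords by composition, so that $N$ is polynomial. By (R1) and (R3), $n(E_0(t)-tR)\le nE-\Omega(\log^2n)$. Thus (28) gives $\varepsilon\ge e^{-nE}$.

3. *$I_{t_0}<R$.* The event $\{\sum_i\iota_{t_0}\le nR-\log n\}$ has probability at least $\frac14$ for large $n$. This follows from Chebyshev's inequality if $I_{t_0}<R/2$, and from the Berry–Esseen theorem otherwise. By (26) and (27), $\varepsilon=\Omega(e^{-nE/2})$. ∎
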